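# Decomposable Markov Decision Processes: A Sharp Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decomposable Markov decision process (MDP), $M$ independent components respond to a common action and their rewards are added. When the components and the action space are small, the data grow linearly in $M$ while the state space grows exponentially. We determine when this structure makes near-optimal control tractable. The answer depends on how the effective horizon $H=1/(1-\beta)$, where $\beta$ is the discount factor, compares with $M$. For fixed numbers of actions and of states per component, we compute a policy that is $\varepsilon$-optimal per component and per period in time exponential only in a polynomial of $\log M$, $H/M$ and $1/\varepsilon$. The components may all be different, and no mixing or other structural condition is imposed. Problems with $H\le M$ therefore admit a quasi-polynomial approximation scheme. In contrast, for every $\alpha>1$, approximating problems with $H\le M^{\alpha}$ to within an absolute constant is PSPACE-hard, even with two actions and components of absolutely bounded size. Under the exponential time hypothesis, the quasi-polynomial running time cannot be made polynomial. The algorithm rests on a new perturbation bound for feedback policies, in which the usual factor $MH$ is replaced by $M+H$, up to logarithms.

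**Keywords:** dynamic programming: Markov, finite state; probability: Markov processes; analysis of algorithms: computational complexity.

## 1. Introduction

Many stochastic systems consist of a large number of small units that are all affected by the same decision. A firm posts one price to all of its customers, a utility sends one signal to all of its devices, and a planner applies one treatment to a whole population. Bertsimas and Mišić (2016) model such systems as *decomposable* MDPs. There are $M$ components, each with its own state space, transition probabilities and rewards. In each period the decision maker observes every component and selects one action. The components then move independently, and future rewards are discounted by a factor $\beta$.

If each component has $n$ states, the problem is described by $O(M)$ small matrices, but dynamic programming must handle $n^M$ states. Bertsimas and Mišić exploit the compact description through a fluid linear optimization (LO) formulation, which is intended for problems with few actions. It gives an upper bound and a heuristic, but no general guarantee on the quality of either.

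Does decomposability actually remove the curse of dimensionality? The basic case is the one in which $n$ and the number of actions are fixed, so that the system is large only because it has many components. If the components are identical, it suffices to count how many are in each state. If they are heterogeneous, one would like to round them to a few types. However, the standard bound on the effect of rounding grows linearly in the effective horizon $H=1/(1-\beta)$. When $H$ is comparable to $M$, that bound can force every component to keep its own type, and the general methods with guarantees all take exponential time.

We show that the complexity of the problem changes abruptly at $H\approx M$. We make the following contributions.

1. **A perturbation bound.** Suppose that every transition probability changes by a relative error $\delta$. For a fixed $n$ and action space $\mathcal A$, we prove that the optimal reward per period changes by
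$$O\big(\delta\,(\log 2H)^{n-1}\,(M+H\ln|\mathcal A|)\big),$$
in place of the standard $O(\delta MH)$. The proof converts any feedback policy for one system into a policy for the other.

2. **An approximation scheme.** We obtain an LO formulation whose value and policy are within $\varepsilon$ of optimal per component and per period. Its size is exponential in a polynomial of $\log M$, $H/M$ and $1/\varepsilon$. It is thus quasi-polynomial whenever $H\le M(\log M)^{O(1)}$.

3. **Matching hardness.** For every $\alpha>1$, we show that approximation to within an absolute constant is PSPACE-hard when $H\le M^\alpha$, with two actions and an absolutely bounded number of states per component. We also show that, under the exponential time hypothesis, quasi-polynomial time is necessary even for very short horizons.

Section 2 discusses related work. Section 3 develops the perturbation bound and the algorithm, and Section 4 presents the hardness results. Section 5 compares the algorithm with other approaches, and Section 6 concludes. All proofs are in the companion that follows the references.

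## 2. Literature Review

Our model is that of Bertsimas and Mišić (2016). They show that their fluid bound is at least as tight as the separable approximate LO bound and the Lagrangian bound studied by Adelman and Mersereau (2008). Later guarantees for such relaxations mainly concern *weakly coupled* MDPs, in which each component has its own action and the actions share a budget. For heterogeneous systems of that kind, Zhang et al. (2025) and Narasimha and Gast (2025) prove asymptotic optimality under ergodicity conditions. Those results rely on the ability to treat components differently. With a common action, the fluid bound need not become tight as $M$ grows (Section 5).

Common actions have also been studied for identical components. Gast et al. (2012) establish a mean field limit over a fixed horizon. Bertrand et al. (2019) and Colcombet et al. (2021) decide whether every member of an arbitrarily large population can be steered to a target. For arbitrary MDPs, sparse sampling (Kearns et al. 2002) avoids any dependence on the number of states, but its running time is exponential in $H$.

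The standard perturbation bound is the simulation lemma of Kearns and Singh (2002), which loses a factor of $H$. Solan (2003) gives a bound for relative perturbations that does not depend on the horizon, but it grows with the number of system states, here $n^M$. Closest to our analysis is the work on the *coin problem* by Brody and Verbin (2010) and Steinberger (2013), extended by Chattopadhyay et al. (2018). These papers show that a branching program of bounded width and length $T$ amplifies a bias in its input by only a polylogarithmic factor in $T$. That phenomenon, and the strategy of induction on the width, are theirs. In our setting, their results correspond to comparing state distributions under a fixed action sequence. Feedback requires a pathwise bound with exponential tails, which we prove by an exchange argument. We also use the idea of steering a real system by a coupled simulated one, which Hong et al. (2023) applied to restless bandits.

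On the negative side, Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard. Condon et al. (1995) prove the same for approximating the largest number of automata that accept a common word. In these results, the number of actions or the size of the components grows with the input. When both are fixed, there are only finitely many deterministic transition structures, so we must encode the instance in the transition probabilities. Our reduction uses the debate systems of Condon et al. (1997) and the proximity proofs of Ben-Sasson et al. (2006) and Dinur and Reingold (2006). Its device for addressing components is related to the use of rare runs in finite-memory hypothesis testing by Cover (1969).

## 3. Methodology

We define the problem in Section 3.1. We then bound the sensitivity of one component in Section 3.2 and of the complete system in Section 3.3. Section 3.4 gives the algorithm.

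### 3.1. Problem Definition

Each component $m\in\{1,\dots,M\}$ has state space $\{1,\dots,n\}$ and a given initial state. Let $\mathcal A$ be the finite action space. Under action $a$, component $m$ in state $k$ earns $g^m_{ka}\in[0,1]$ and moves to state $j$ with probability $p^m_{kja}$, independently of the other components. A policy may be randomized and may use the entire observed history. In computational statements, the data are rational and are listed component by component.

Let $s^m(t)$ be the state of component $m$ and $a(t)$ the action at time $t$. We measure a policy $\pi$ by its reward per component and per period:
$$v(\pi)=\frac{1-\beta}{M}\,\mathbb E\left[\sum_{t=1}^\infty\sum_{m=1}^M\beta^{t-1}g^m_{s^m(t),a(t)}\right]\in[0,1].$$
Let $v^*=\max_\pi v(\pi)$. A policy is *$\varepsilon$-optimal* if $v(\pi)\ge v^*-\varepsilon$. We write $\mathcal D(n,A,\alpha)$ for the class of instances with $n$ states per component, $A$ actions and $H=1/(1-\beta)\le M^\alpha$.

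### 3.2. Sensitivity of a Single Component

Under a fixed sequence of $T\ge1$ actions, a component is a time-varying Markov chain. We represent it by disjoint layers $V_0,\dots,V_T$ of at most $n$ vertices each. Every vertex $u\in V_t$ with $t<T$ independently draws a successor $F(u)\in V_{t+1}$ from a distribution $P(u,\cdot)$. Following the successors from a fixed vertex of $V_0$ leads to a vertex $\operatorname{end}(F)\in V_T$.

Let $F[u\leftarrow j]$ denote $F$ with the successor of $u$ changed to $j$, and define
$$S(F)=\sum_u\sum_j P(u,j)\,\mathbb I\{\operatorname{end}(F[u\leftarrow j])\ne\operatorname{end}(F)\}.$$
Given $F$, this is the expected number of transitions whose individual resampling would alter the final state.

**Proposition 1.** *Let $\Lambda_T=(4\log_2(8nT))^{n-1}$. For any distributions $P(u,\cdot)$,*
$$\mathbb E\exp\big(S(F)/(6\Lambda_T)\big)\le e.$$

The proof is in Section EC.1.1. A resampled transition starts a second path, which matters only if it never meets the original one. There is room for only $n-1$ distinct such paths, so they can accumulate only by merging with one another. By symmetry, the original path is as likely as a new path to run into an older one, and this erases everything that the older path has accumulated.

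### 3.3. Sensitivity of the Complete System

We can now state the perturbation bound. Define
$$K=131\,n!\,\big(4\log_2(8nH)\big)^{n-1}\left(1+\frac{H\ln|\mathcal A|}{M}\right).\tag{1}$$

**Theorem 1.** *Let $0<\delta\le1/2$. Consider two instances that differ only in their transition probabilities $p$ and $p'$, where*
$$(1-\delta)\,p^m_{kja}\le p'^{\,m}_{kja}\le(1+\delta)\,p^m_{kja}\qquad\text{for all }m,k,j,a.$$
*For every policy $\pi$ for the first instance, there is a policy $\pi'$ for the second whose value is within $K\delta$ of the value of $\pi$.*

The policy $\pi'$ maintains a *virtual* copy of the first instance and takes the actions that $\pi$ prescribes for that copy. After observing the real transitions under action $a$, it updates each virtual component as follows.

- If the real and virtual components were both in state $k$ and the real one moved to $j$, then the virtual one copies this move with probability $(1-\delta)p^m_{kja}/p'^{\,m}_{kja}$.
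- In all other cases, the virtual component makes an independent transition according to $p^m$.

The proof, in Section EC.1.2, applies Proposition 1 to every action sequence at once. Over $T$ periods, feedback can only select among $|\mathcal A|^T$ sequences. The exponential moment makes the cost of this selection proportional to $T\ln|\mathcal A|$, and the $M$ components share that cost. This is the source of the ratio $H/M$.

To handle very small probabilities, we also use the standard additive bound.

**Proposition 2.** *Suppose instead that corresponding transition distributions are within total variation distance $\zeta$. Then the conclusion of Theorem 1 holds with $\zeta H$ in place of $K\delta$.*

### 3.4. Aggregation-Based Policy

Theorem 1 allows us to replace the components by a small number of types. The state of the resulting system is a vector $\mathbf y$ that counts the components of each type in each state. Let $\hat g_a(\mathbf y)$ and $\hat p_a(\mathbf y,\mathbf y')$ be its rewards and transition probabilities. Its optimal value function solves
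$$\begin{aligned}
\underset{J}{\text{minimize}}\quad&\sum_{\mathbf y}J(\mathbf y)\\
\text{subject to}\quad&J(\mathbf y)\ge \hat g_a(\mathbf y)+\beta\sum_{\mathbf y'}\hat p_a(\mathbf y,\mathbf y')J(\mathbf y'),\qquad\forall\,\mathbf y,\ a\in\mathcal A.
\end{aligned}\tag{2}$$

**Algorithm 1** (Aggregation with accuracy $\varepsilon\in(0,1)$)

1. Set $\zeta=\varepsilon/(6H)$ and $\tilde p^m_{kja}=(1-\zeta)p^m_{kja}+\zeta/n$.
2. Round every reward down to a multiple of $\varepsilon/6$.
3. Choose a rational $\delta\in[\varepsilon/(12K),\varepsilon/(6K)]$. Give two components the same type if they have the same rounded rewards and the same integers $\lfloor\log_{1+\delta}\tilde p^m_{kja}\rfloor$ for all $k,j,a$. Assign to all components of a type the probabilities $\tilde p$ of one of its members.
4. Solve problem (2). Return $\hat v=(1-\beta)J(\mathbf y_1)/M$, where $\mathbf y_1$ is the initial count vector.
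5. Take the policy that is greedy with respect to $J$. Transfer it to the original instance by Theorem 1 followed by Proposition 2, and return it.

**Theorem 2.** *Algorithm 1 returns an $\varepsilon$-optimal policy and a value with $|\hat v-v^*|\le\varepsilon/2$. Its running time, and the expected time per decision of its policy, are at most a polynomial in the input size times*
$$\exp\left(\left[\frac{(1+H/M)\log_2(2M)}{\varepsilon}\right]^{c}\right),$$
*where $c$ depends only on $n$ and $|\mathcal A|$.*

The proof is in Section EC.1.3. For fixed $\varepsilon$, the running time is quasi-polynomial when $H\le M(\log M)^{O(1)}$. The exponential factor is still only $\exp(M^{o(1)})$ when $H\le M^{1+o(1)}$.

Feedback can be essential in this range. Suppose that each component leaves a waiting state with probability $\eta/M$ per period and then requests one of two actions at random. It earns one per period thereafter if the request is met at once, and nothing otherwise. An open-loop policy has value at most $1/2$. With $H=M/\eta^2$, a feedback policy has value $1-O(\eta)$.

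## 4. Hardness Results

We now show that neither the range of horizons in Theorem 2 nor the form of its running time can be substantially improved.

### 4.1. Long Horizons

**Theorem 3.** *There are absolute constants $n_0$ and $\varepsilon_0>0$ such that, for every $\alpha>1$, it is PSPACE-complete to distinguish instances of $\mathcal D(n_0,2,\alpha)$ with $v^*\ge1-\varepsilon_0$ from those with $v^*\le1-4\varepsilon_0$.*

The proof, in Sections EC.1.4 and EC.1.5, uses two kinds of components.

*Workers* carry the clauses of a formula in the biases of their coins. The decision maker can single out a worker by repeating its coin tosses in the actions. Reading a bias from these actions requires counting, which no bounded component can do.

The counting is done collectively by *monitors*. They come in polylogarithmically many types, and they force the decision maker to maintain a correctly encoded counter. Feedback could be used to corrupt the monitors individually, but this takes $\Omega(M)$ periods. We therefore release the workers in many small batches and reset the monitors between batches.

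A polynomial-time policy can be evaluated by simulation. Theorem 3 thus also rules out polynomial-time $\varepsilon_0$-optimal policies, unless PSPACE equals BPP.

### 4.2. Short Horizons

The exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001) implies that 3-SAT cannot be solved in time subexponential in the number of variables.

**Theorem 4.** *Assume ETH. There is an absolute constant $\varepsilon_1>0$ such that, for every integer $k\ge1$, there is an $n$ with the following property. For every $\alpha>0$, no algorithm approximates $v^*$ to within $\varepsilon_1$ on $\mathcal D(n,2,\alpha)$ in time polynomial in the input size times $\exp(O((\log M)^k))$.*

The proof is in Section EC.1.6. In particular, the exponent $c$ in Theorem 2 must grow with $n$.

### 4.3. The Threshold

The following statement collects Theorems 2–4.

**Corollary 1.** *Fix $A\ge2$ and a sufficiently large $n$.*

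(a) *If $0<\alpha\le1$, then $\mathcal D(n,A,\alpha)$ has a quasi-polynomial approximation scheme. Under ETH, it has no polynomial one.*

(b) *If $\alpha>1$, then approximating $v^*$ on $\mathcal D(n,A,\alpha)$ to within an absolute constant is PSPACE-hard.*

## 5. Comparisons to Other Approaches

Table 1 compares the available methods at the threshold.

**Table 1.** Methods for $H=M$, with $n$, $|\mathcal A|$ and $\varepsilon$ fixed.

| Method | Guarantee | Dependence of time on $M$ |
|---|---|---|
| Dynamic programming | Optimal | $\exp(O(M))$ |
| Sparse sampling | $\varepsilon$-optimal | $\exp(O(M\log M))$ |
| Fluid or Lagrangian formulation | Upper bound only | Polynomial |
| Algorithm 1 | $\varepsilon$-optimal | $\exp((\log M)^{O(1)})$ |

The fluid bound can be loose on very simple instances. Let each component start at $0$, draw a uniform state from $\{0,1\}$ in every later period, and earn one when the action equals its state. The fluid formulation requires only that the components agree on the marginal distribution of the action, so its normalized value is one. The true value is $1/2+O(M^{-1/2}+H^{-1})$.

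Bertsimas and Mišić (2016) suggest tightening their formulation by modeling groups of components jointly. Theorems 3 and 4 limit every such refinement. Any bound computable in polynomial time has a constant error on some instances with bounded components and two actions. For $\alpha>1$ this holds unless P equals PSPACE, and for every $\alpha>0$ it holds under ETH.

## 6. Conclusion

We have determined when decomposability into bounded components makes an MDP with few actions approximately solvable. The deciding quantity is $H/M$, which measures how much attention a common action can give to each component. When this ratio is polylogarithmic, heterogeneous components can be merged into polylogarithmically many types. When it is a fixed positive power of $M$, small differences between components can encode arbitrary polynomial-space computations.

These are complexity results. The exponent in Theorem 2 is large, and we do not claim that Algorithm 1 is practical at the stated resolution. We have also not minimized $n_0$. It would be interesting to find the smallest components for which the threshold appears, and to identify natural classes that admit a polynomial scheme.

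---

# Electronic Companion

## EC.1. Proofs

Throughout, $\Theta$ is an independent random variable with $\mathbb P(\Theta=t)=(1-\beta)\beta^t$ for $t\ge0$. The value of a policy is its expected reward per component after $\Theta$ transitions. For real $x\ge0$ and integer $t\ge0$,
$$\mathbb E\,\Theta\le H,\qquad \mathbb P(\Theta\ge xH)\le e^{-x},\qquad \mathbb P(\Theta<t)\le t/H.$$
A *word* is a finite sequence of actions.

### EC.1.1. Proof of Proposition 1

We begin with a standard restart argument.

**Lemma EC.1.** *Let $(\mathcal F_t)$ be a filtration. For $0\le t<\tau\le T$, let $c_t(\tau)\in[0,1]$ be $\mathcal F_\tau$-measurable and nonincreasing in $\tau$. Put $W_{\sigma,\tau}=\sum_{\sigma\le t<\tau}c_t(\tau)$. If $\mathbb E[\max_\tau W_{\sigma,\tau}\mid\mathcal F_\sigma]\le a$ for every $\sigma$, then for all integers $k\ge0$,*
$$\mathbb P\Big(\max_\tau W_{0,\tau}>k(2a+1)\Big)\le2^{-k}.$$

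*Proof.* Let $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $\tau$ with $W_{\sigma_i,\tau}>2a$, or infinity if there is none. Markov's inequality, applied at each finite $\sigma_i$, gives $\mathbb P(\sigma_k<\infty)\le2^{-k}$.

Each sum increases by at most one per step, so $W_{\sigma_i,\tau}\le2a+1$ for $\tau\le\sigma_{i+1}$. If $\sigma_k=\infty$, monotonicity of the $c_t$ bounds every $W_{0,\tau}$ by a sum of at most $k$ such terms. ∎

To set up an induction, we also allow a successor to be an absorbing symbol $\dagger$, which is not counted as a vertex. Let $X$ be the path from the initial vertex and $Y^j$ the path from vertex $j$, both indexed by layer. Let $\mathcal F_t$ be generated by the successors of the layers before $t$. Define
$$c_t(\tau)=\mathbb I\{X_\tau\ne\dagger\}\sum_{j\in V_{t+1}}P(X_t,j)\,\mathbb I\{Y^j_\tau\notin\{X_\tau,\dagger\}\},\qquad S_\tau=\sum_{t<\tau}c_t(\tau).$$
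Paths that meet stay together, so $c_t(\tau)$ is nonincreasing in $\tau$. When $\dagger$ is not used, $S_T=S(F)$, because only the vertices on $X$ can affect the endpoint.

Let $\mu_w$ be the supremum of $\mathbb E\max_\tau S_\tau$ over systems with at most $T$ steps and at most $w$ vertices per layer. Clearly $\mu_1=0$. With $\ell=\log_2(8nT)$, we claim that
$$\mu_w+1\le4\ell\,(\mu_{w-1}+1),\qquad 2\le w\le n.\tag{EC.1}$$

*Step 1: Fixing an oldest path.* For $t_0<T$ and $z\in V_{t_0+1}$, let $Z=Y^z$. For $\sigma>t_0$, put
$$W^z_{\sigma,\tau}=\mathbb I\{Z_\tau\notin\{X_\tau,\dagger\}\}\sum_{\sigma\le t<\tau}c_t(\tau).$$
If $S_\tau>0$, take the smallest $t_0$ with $c_{t_0}(\tau)>0$ and a vertex $z$ that contributes to this term. Then
$$S_\tau\le1+W^z_{t_0+1,\tau}.\tag{EC.2}$$

*Step 2: Reducing the width.* Fix $z$ and $\sigma>t_0$. Condition on $\mathcal F_\sigma$ and on the whole path $Z$, and discard the layers at which $Z=\dagger$. Call a vertex *free* if it is not on $Z$.

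The conditioning reveals no successor of a free vertex in layer $\sigma$ or later. These successors are therefore still independent with their original distributions. If a step onto $Z$ is regarded as a step to $\dagger$, the free vertices form a system with at most $w-1$ vertices per layer.

If $X_\sigma$ is not free, then $W^z_{\sigma,\tau}=0$ for all $\tau$. Otherwise, let $S'_\tau$ be the analogue of $S_\tau$ for the reduced system started at $X_\sigma$. A path counted in $W^z_{\sigma,\tau}$ is either free at time $\tau$, or it joined $Z$ at a time when $X$ was free. Hence
$$\max_\tau W^z_{\sigma,\tau}\le\max_\tau S'_\tau+B,$$
where
$$B=\sum_{t\ge\sigma}\sum_{j\in V_{t+1}}P(X_t,j)\,\mathbb I\{Y^j\text{ first meets }Z\text{ at a time when }X\text{ is free}\}.$$

*Step 3: Exchanging two paths.* For each $t\ge\sigma$ with $X_t$ free, draw an independent vertex $j$ from $P(X_t,\cdot)$. Given $X_t$, the vertices $j$ and $X_{t+1}$ are independent and identically distributed, and they are independent of the successors in later layers. The continuations $Y^j$ and $X$ are thus exchangeable. It follows that $B$ has the same conditional expectation as
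$$B'=\sum_{t\ge\sigma:\ X_t\text{ free}}\ \sum_{j\in V_{t+1}}P(X_t,j)\,\mathbb I\{X\text{ first meets }Z\text{ at a time when }Y^j\text{ is free}\}.$$

If $X$ never meets $Z$, then $B'=0$. Suppose that it first does so at time $\tau$. The terms with $t=\tau-1$ total at most one. For every earlier nonzero term, $Y^j_{\tau-1}$ and $X_{\tau-1}$ are distinct free vertices, so the term is counted in $S'_{\tau-1}$. Thus $B'\le1+\max_\tau S'_\tau$, and
$$\mathbb E\Big[\max_\tau W^z_{\sigma,\tau}\,\Big|\,\mathcal F_\sigma,Z\Big]\le2\mu_{w-1}+1.$$

*Step 4: Taking a union bound.* Apply Lemma EC.1 conditionally on $Z$, starting at time $t_0+1$. This gives
$$\mathbb P\Big(\max_\tau W^z_{t_0+1,\tau}>k(4\mu_{w-1}+3)\Big)\le2^{-k}.$$
There are at most $nT$ choices of $z$, and $\sum_{k\ge0}\min\{1,nT2^{-k}\}\le\ell$. By (EC.2), $\mu_w\le1+\ell(4\mu_{w-1}+3)$. Since $\ell\ge3$, this proves (EC.1).

We conclude that $\mu_n+1\le\Lambda_T$. A final application of Lemma EC.1 gives $\mathbb P(S(F)>2k\Lambda_T)\le2^{-k}$. Therefore
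$$\mathbb E\exp\big(S(F)/(6\Lambda_T)\big)\le\sum_{k\ge1}2^{-k}e^{k/3}<e.\qquad∎$$

### EC.1.2. Proofs of Theorem 1 and Proposition 2

*A single component and a fixed word.* Fix a word of length $T\ge1$. Let $P$ and $P'$ be the resulting transition distributions of one component in the two instances. Write $P'=(1-\delta)P+\delta R$. The hypothesis implies that $R$ is stochastic and that $R\le2P$ entrywise.

For each vertex $u$, independently draw $F(u)\sim P(u,\cdot)$, $G(u)\sim R(u,\cdot)$ and $U(u)$ uniform on $[0,1]$. For $\lambda\in[0,\delta]$, let $F^\lambda(u)=G(u)$ if $U(u)\le\lambda$, and let $F^\lambda(u)=F(u)$ otherwise. The successors $F^\lambda(u)$ are independent with distributions
$$P^\lambda=(1-\lambda)P+\lambda R\ge R/4.$$
Let $S^\lambda$ be the quantity in Proposition 1 for $F^\lambda$ and $P^\lambda$. Put
$$\phi=\mathbb P\big(\operatorname{end}(F^\delta)\ne\operatorname{end}(F)\mid F\big).$$

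If these two endpoints differ, then the endpoint of $F^\lambda$ changes at $\lambda=U(u)$ for some $u$. Consequently,
$$\phi\le\int_0^\delta\sum_{u,j}R(u,j)\,\mathbb P\Big(\operatorname{end}(F^\lambda[u\leftarrow j])\ne\operatorname{end}(F^\lambda[u\leftarrow F(u)])\,\Big|\,F\Big)\,d\lambda.$$
Given $F$, the event inside is independent of $U(u)$. With probability at least $1/2$ we have $U(u)>\lambda$, in which case $F^\lambda[u\leftarrow F(u)]=F^\lambda$. Together with $R\le4P^\lambda$, this yields
$$\phi\le8\int_0^\delta\mathbb E[S^\lambda\mid F]\,d\lambda.$$
Jensen's inequality and Proposition 1 now give
$$\mathbb E\exp\big(\phi/(48\delta\Lambda_T)\big)\le e.\tag{EC.3}$$

*The complete system.* Draw $(F,G,U)$ independently for every component, time, state and action. Let the virtual system follow $F$ and the real system follow $F^\delta$, with actions chosen by applying $\pi$ to the virtual system. By Bayes' rule, this is the joint process generated by the policy $\pi'$ of Section 3.3.

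For $w\in\mathcal A^T$, let $\phi_m(w)$ be the variable $\phi$ for component $m$ and word $w$. The word actually played depends only on $F$ and on the independent randomization of $\pi$. The expected number of components whose real and virtual states differ after $T$ transitions is therefore at most $\mathbb E\max_w\sum_m\phi_m(w)$.

For fixed $w$, the variables $\phi_m(w)$ are independent across $m$. By Jensen's inequality and (EC.3),
$$\mathbb E\max_w\sum_m\phi_m(w)\le48\delta\Lambda_T\,\ln\sum_w\prod_m\mathbb E\,e^{\phi_m(w)/(48\delta\Lambda_T)}\le48\delta\Lambda_T\,(M+T\ln|\mathcal A|).$$

Components whose states agree earn the same reward. Moreover,
$$\log_2(8nT)\le(1+T/H)\log_2(8nH),\qquad M+T\ln|\mathcal A|\le(1+T/H)(M+H\ln|\mathcal A|).$$
Average over $T=\Theta$, noting that there is no discrepancy when $\Theta=0$. We have
$$\mathbb E(1+\Theta/H)^n\le\int_0^\infty(1+x)^ne^{-x}dx\le e\,n!.$$
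Since $48e<131$, the two values differ by at most $K\delta$. ∎

For Proposition 2, couple the real and virtual transitions of a component maximally while their states agree, and independently otherwise. The states differ after $T$ transitions with probability at most $\zeta T$. Averaging over $T=\Theta$ completes the proof. ∎

### EC.1.3. Proof of Theorem 2

Each of Steps 1–3 allows policies to be transferred in either direction with a change in value of at most $\varepsilon/6$. For Step 1 this is Proposition 2, and for Step 2 it is immediate. In Step 3, corresponding probabilities have a ratio between $1/(1+\delta)$ and $1+\delta$, so Theorem 1 applies in both directions.

After Step 3, the total reward and the distribution of the next count vector depend only on the current count vector and the action. Problem (2) therefore solves the modified instance exactly. Hence $|\hat v-v^*|\le\varepsilon/2$, and the returned policy has value at least $\hat v-\varepsilon/2\ge v^*-\varepsilon$.

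Every $\tilde p^m_{kja}$ lies in $[\zeta/n,1]$, so the number of types is at most
$$D=\left(2+\frac{2\ln(6nH/\varepsilon)}{\delta}\right)^{n^2|\mathcal A|}\left(1+\frac6\varepsilon\right)^{n|\mathcal A|}.$$
By (1) and the inequality $\ln H\le\ln M+H/M$, this is polynomial in $(1+H/M)\log_2(2M)/\varepsilon$ for fixed $n$ and $|\mathcal A|$.

There are at most $(M+1)^{nD}$ count vectors. The probabilities $\hat p_a(\mathbf y,\cdot)$ are obtained by convolving the transitions of the components one at a time. Problem (2) can thus be built and solved in time polynomial in the input size and $(M+1)^{nD}$. Each decision requires one table lookup and $O(M)$ draws from explicit rational distributions. ∎

### EC.1.4. Addressable Registers

Both hardness proofs use the following device. Fix integers $d\ge1$ and $C\ge2$, and let $N=2^b$. A *register* has an address $u\in\{1,\dots,b\}^d$, and its state consists of a flag and a bit. The address affects only its transition probabilities. The *register actions* are the following.

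- $\mathsf{arm}$ raises the flag.
- $\mathsf{wait}_i$, for $1\le i\le d$, lowers a raised flag with probability $C^{-u_i}$.
- $\mathsf{write}_z$, for $z\in\{0,1\}$, sets the bit to $z$ if the flag is raised.

Distinct registers use independent randomness.

**Lemma EC.2.** *Let $b$ be sufficiently large. For every assignment of bits $z_u$ to the addresses, there is a word of register actions, of length at most $N^{3d+\log_2C}$, with the following property. From any initial state, a register with address $u$ ends with bit $z_u$, except with probability at most $N^{3d-C}$.*

*Proof.* A *trial* for an address $x$ consists of $\mathsf{arm}$, then $bC^{x_i}$ copies of $\mathsf{wait}_i$ for each $i$, and then $\mathsf{write}_{z_x}$. It writes to a register with address $u$ with probability
$$\prod_{i=1}^d(1-C^{-u_i})^{bC^{x_i}}.$$
This is at least $4^{-db}$ if $u=x$. It is at most $e^{-Cb}$ if $u_i<x_i$ for some $i$.

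Visit the addresses in increasing lexicographic order, and perform $Cb\,4^{db}$ trials for each. The trials for $u$ all miss the register with probability at most $e^{-Cb}$. Every later address $x$ has $x_i>u_i$ for some $i$, so each later trial overwrites it with probability at most $e^{-Cb}$.

The total error probability is at most $Cb^{d+1}4^{db}e^{-Cb}$, and the length is at most $Cb^{d+1}4^{db}(2+dbC^b)$. Both satisfy the stated bounds for large $b$. ∎

**Reduction to two actions.** The instances below have a constant number of actions and rewards that depend only on states. Encode each action by $h$ bits, where $h$ is a constant and unused codes duplicate an existing action. Each component stores the bits received so far and makes its transition when the code is complete.

No information arrives within a code, so policies for the two descriptions correspond. The number of states grows by a constant factor, and the value is the expected reward per component after $\lfloor\Theta/h\rfloor$ original actions. We may therefore work with the original actions.

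### EC.1.5. Proof of Theorem 3

For membership in PSPACE, truncate the horizon at $O(H)$ periods, with error less than $\varepsilon_0$. This horizon is polynomial in $M$, so the Bellman recursion can be evaluated depth first in polynomial space.

For hardness, we use three published results.

**(R1) Stochastic satisfiability** (Condon et al. 1997). Consider a 3-CNF formula whose variables $y_1,\dots,y_N$ are set in order, the odd ones by a player who sees the earlier values and the even ones by fair coins. There is a constant $c_0\in(0,1)$ such that it is PSPACE-hard to distinguish the following cases.

- *Yes:* some strategy always satisfies every clause.
- *No:* under every strategy, the expected fraction of false clauses is at least $c_0$.

This is the formula version of their characterization of PSPACE by debates against a random player, checked with logarithmic randomness and a constant number of queries.

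**(R2) Proximity proofs** (Ben-Sasson et al. 2006, Dinur and Reingold 2006). For every $\delta_0>0$, there are constants $r$ and $\rho>0$ and a polynomial-time algorithm that maps a Boolean circuit to a list of constraints. Each constraint involves at most $r$ input or auxiliary bits. Every accepted input extends to an assignment that satisfies all constraints. If an input differs from every accepted input in at least a fraction $\delta_0$ of its positions, then every extension violates at least a fraction $\rho$ of the constraints.

**(R3) Codes** (Justesen 1972). There are polynomial-time constructible binary linear codes of linear length and relative distance at least a constant $\Delta>0$.

Take a formula as in (R1) with $q$ clauses. By adding unused variables, assume that $q\le N$ and that $N=2^b$ is sufficiently large. Asymptotic notation refers to $N\to\infty$ with $\alpha$ fixed.

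#### The protocol

Number the literals $1,\dots,2N$, and give literal $l$ the bias $l/(2N+1)$. Let $L=N^3$. A binary string of length $L$ *spells* $l$ if its fraction of ones differs from this bias by less than $1/(4N+2)$. A string spells at most one literal.

The set $\Sigma$ of *protocol actions* consists of $\mathsf{start}$, $\mathsf{finish}$, $\mathsf{open}$, $\mathsf{close}$, and $\mathsf{choose}_z$, $\mathsf{reveal}_z$, $\mathsf{call}_z$ for $z\in\{0,1\}$. They are arranged as follows.

- A *session* for $l$ consists of $\mathsf{open}$, then $L$ calls whose subscripts spell $l$, and then $\mathsf{close}$.
- A *block* for $y_i$ begins with $\mathsf{choose}_z$ if $i$ is odd and with $\mathsf{reveal}_z$ if $i$ is even. This sets $y_i=z$. The block continues with any number of sessions for the literal just made true.
- A *run* consists of $\mathsf{start}$, the blocks for $y_1,\dots,y_N$ in order, and $\mathsf{finish}$.

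A word over $\Sigma$ is *legal* if it follows the pattern of a sequence of runs, possibly stopping partway, with the spelling condition checked at each $\mathsf{close}$.

Legality is checked by an automaton that stores its position in the pattern, the current literal and two counters. Its state has $O(b)$ bits, and we take the initial state to be zero. Its transition function $f$ is undefined on illegal steps and has circuits of size $b^{O(1)}$.

#### The monitors

Let $\operatorname{Enc}$ be the code from (R3). For each $\sigma\in\Sigma$, form a circuit of size $b^{O(1)}$ that accepts exactly the pairs
$$\big(\operatorname{Enc}(s),\operatorname{Enc}(f(s,\sigma))\big)\quad\text{with }f(s,\sigma)\text{ defined}.$$
Apply (R2) with $\delta_0=\Delta/4$. Repeat the resulting lists so that they have equal lengths, and let $Q=b^{O(1)}$ be the total number of constraints. Give distinct addresses in $\{1,\dots,b\}^d$ to the codeword positions and the auxiliary variables. An absolute constant $d$ suffices.

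We extend each register by an *old bit*. A *monitor* for a constraint has one register for each address that the constraint involves, together with a permanent failure bit. All of these are initially zero. The constraint reads the first codeword from old bits, and it reads the second codeword and the auxiliary variables from current bits.

When $\sigma\in\Sigma$ is played, a monitor belonging to $\sigma$ *rejects* if its constraint is violated, and this sets its failure bit. Every register of every monitor then copies its current bit to its old bit. One further action, $\mathsf{next}$, resets all registers to zero and leaves the failure bits unchanged. A monitor earns one per period until it fails.

**Lemma EC.3.** *Fix a word without $\mathsf{next}$ whose subsequence of protocol actions is illegal. Starting from zero registers, the probability of rejecting during this word, averaged over the $Q$ kinds of monitor, is at least $\rho'=\rho/|\Sigma|$.*

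*Proof.* Run the word on an array of independent registers, one for each address. Since the word is fixed, the registers of any one monitor have the same joint distribution as the corresponding part of the array. It suffices to show that, in every realization of the array, some protocol action $\sigma$ finds at least a fraction $\rho$ of its constraints violated.

Suppose not. By (R2), at each protocol action $\sigma$ the old and current bits at the codeword positions are within relative distance less than $\Delta/2$ of $\operatorname{Enc}(s)$ and $\operatorname{Enc}(f(s,\sigma))$, respectively, for some $s$ with $f(s,\sigma)$ defined. A codeword within this distance is unique.

The first old string is $\operatorname{Enc}(0)$, and each current string becomes the next old string. By induction, $s$ is always the true state of the automaton. Every step is then defined, which contradicts illegality. ∎

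#### The workers

A *worker* belongs to one clause and is *in reserve*, *active*, *failed* or *retired*. It begins in reserve. The last two states are absorbing, and the worker earns one per period when retired and zero otherwise.

An active worker stores a role (idle, leading or done), a mark and the outcome of a fair coin. For each of its three literals, it also stores a flag and the outcome of a coin with that literal's bias. Workers ignore register actions. The other actions affect an active worker as follows.

| Action | Effect |
|---|---|
| $\mathsf{start}$ | Clear the mark. If idle, become leading with probability $N^{-3}$. |
| $\mathsf{choose}_z$ | If leading, toss the fair coin. |
| $\mathsf{reveal}_z$ | If leading and the fair coin does not show $z$, fail. |
| $\mathsf{open}$ | Raise the three flags and toss the literal coins. |
| $\mathsf{call}_z$ | Lower each flag whose coin does not show $z$, then toss the literal coins. |
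| $\mathsf{close}$ | If some flag is raised, set the mark. |
| $\mathsf{finish}$ | If unmarked, fail. Otherwise, if leading, become done. |
| $\mathsf{next}$ | If done, retire. Otherwise, fail. |

A worker in reserve responds only to $\mathsf{next}$. That action makes it active and idle, with all bits zero, with probability $1/J$, where $J$ is specified below. *Batch $i$* consists of the workers activated by the $i$th $\mathsf{next}$. *Epoch $i$* consists of the actions between that $\mathsf{next}$ and the following one.

#### The parameters

Fix a rational $\gamma$ with $0<\gamma\le\min\{\alpha-1,1/4\}$. Choose $C$ so large that $\kappa=C-3d-14$ satisfies
$$\gamma\kappa\ge12+3d+\log_2C.\tag{EC.4}$$
Set $J=QN^\kappa$ and $W=qNJ$. The instance has $NJ$ workers for each clause and $W/Q$ monitors for each constraint. Thus
$$M=2W,\qquad N^\kappa\le M\le N^{\kappa+3}.$$
Set $H=\lfloor M^{1+\gamma}\rfloor$.

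The construction takes polynomial time. The numbers of states and actions depend only on $d$ and $r$, so they do not depend on $\alpha$.

We sample in advance the batch index of each worker, the successive tosses of each coin, and the randomness of each register at each time. Each of the following events has probability $1-o(1)$.

- **(E1)** Every clause has at most $2N$ workers in each of the first $NJ$ batches, and at least $N/8$ workers in each of the first $J$ batches.
- **(E2)** For every literal coin, any $L$ consecutive outcomes among its first $M^2$ tosses spell its literal.
- **(E3)** Let $L^*=\rho'^2W/(4\ln|\mathcal A|)$, where $\mathcal A$ is the set of original actions. For every starting time up to $M^2$ and every word of length at most $L^*$ as in Lemma EC.3, at least $\rho'W/2$ monitors would reject if that word were applied from that time to zero registers.

For (E1), the counts are binomial with means at most $N$, and at least $N/e$ in the first $J$ batches. Chernoff's bound and a union bound apply. For (E2), each of polynomially many strings fails with probability at most $2e^{-N/18}$, by Hoeffding's inequality. For (E3), Lemma EC.3 and Hoeffding's inequality bound the failure probability for one word and starting time by $e^{-\rho'^2W/2}$. There are at most $2M^2e^{\rho'^2W/4}$ such pairs.

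#### The Yes case

Consider the policy that completes $NJ$ epochs of $N^4$ runs each and afterwards plays $\mathsf{arm}$ forever. In each run it acts as follows.

- It sets the odd variables by the winning strategy.
- It sets the even variables by the fair coin of one leading worker, or to zero if there is none.
- After making a literal true, it holds one session for each active worker whose clause contains that literal. In this session it calls the successive outcomes of that worker's corresponding coin.
- Before each protocol action, it uses Lemma EC.2 to write the encoding of the automaton's next state and a satisfying assignment of the auxiliary variables.

Suppose that (E1) and (E2) hold. Each epoch then has at most $N^{10}$ protocol actions. The policy completes its epochs within
$$T_0=MN^{11+3d+\log_2C}\le M^{1+\gamma}/N$$
actions, by (EC.4). Every epoch is legal. Since every clause is satisfied in every run, no worker fails for lack of a mark.

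A worker therefore retires if it lies in one of the first $NJ$ batches, becomes leading in some run, and is the only worker to become leading in that run. These requirements fail with probabilities at most $e^{-N}$, $e^{-N}$ and $2N^2\cdot N^{-3}$, respectively.

A monitor fails only if a write to one of its registers is incorrect. At most $MN^{10}$ assignments are written, and the policy does not use the monitors' states. This event thus has probability at most
$$rMN^{10}N^{3d-C}\le r/N.$$

From time $T_0$ on, the expected reward per component is $1-o(1)$. Since $hT_0/H=o(1)$, we obtain $v^*=1-o(1)$.

#### The No case

Fix a deterministic policy, and examine the system after $t\le M^{3/2}$ actions.

The *play* of a worker is the sequence $(z_1,\xi_1,z_2,\xi_2,\dots)$, truncated at length $N$. Here $z_i$ is the subscript of the $i$th $\mathsf{choose}$ action taken while the worker is leading, and $\xi_i$ is its resulting toss. Call the worker *unsuccessful* if its play is shorter than $N$ or falsifies at least $c_0q/2$ clauses.

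Condition on all randomness except this worker's fair tosses. Each $z_i$, when defined, is then a function of $\xi_1,\dots,\xi_{i-1}$, and these functions extend to a strategy in (R1). Under any strategy, the fraction of false clauses is at least $c_0/2$ with probability at least $c_0/2$. The worker is therefore unsuccessful with conditional probability at least $c_0/2$.

Let $\mathcal U_i$ be the set of unsuccessful workers in batch $i$, and let $\mathcal U=\bigcup_{i\le J}\mathcal U_i$. A worker lies in the first $J$ batches with probability at least $1/2$, so
$$\mathbb E|\mathcal U|\ge c_0W/4=c_0M/8.\tag{EC.5}$$

Suppose now that (E1)–(E3) hold and that fewer than $\rho'W/2$ monitors have failed. By (E3), every completed epoch of length at most $L^*$ is legal. There are at most $t/L^*=O(\sqrt M)$ longer completed epochs. Those among the first $J$ involve $O(N^2\sqrt M)=o(M)$ workers in total.

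We claim that, for every other $i\le J$, at least $(c_0/32)|\mathcal U_i|$ workers of batch $i$ are not retired. This is immediate if no member of $\mathcal U_i$ is retired, and in particular if epoch $i$ has not been completed.

Otherwise, epoch $i$ is complete and legal, and some member of $\mathcal U_i$ has retired. That worker led a complete run in which every revealed value matched its coin. The assignment of this run is its play, so it falsifies at least $c_0q/2$ clauses.

No worker for a falsified clause can be marked in this run. Indeed, a flag survives a session only if its coin produces the called string. That string spells a literal that is true in the run. By (E2), it also spells the coin's own literal, so the two literals are equal.

All workers of batch $i$ for the falsified clauses have therefore failed by the end of the run. By (E1), there are at least $c_0qN/16$ of them, while $|\mathcal U_i|\le2qN$. This proves the claim.

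Let $\eta=\min\{\rho'/2,c_0/32\}$. On (E1)–(E3), at least $\eta|\mathcal U|-o(M)$ components earn zero. This follows from the claim when fewer than $\rho'W/2$ monitors have failed, and from $|\mathcal U|\le W$ otherwise.

By (EC.5), the expected reward per component is at most $1-\eta c_0/8+o(1)$, uniformly over policies and over $t\le M^{3/2}$. Since $\mathbb P(\Theta>M^{3/2})=o(1)$, the same bound holds for $v^*$. Taking $\varepsilon_0=\eta c_0/40$ completes the proof. ∎

### EC.1.6. Proof of Theorem 4

By the PCP theorem (Arora et al. 1998), there are an integer $a$, a constant $c_1>0$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula of size $s$ to a 3-CNF formula with at most $s^a$ variables and clauses. The new formula is satisfiable if the original is. Otherwise, every assignment falsifies at least a fraction $c_1$ of its clauses.

Set
$$d=4ka,\qquad b=\lceil s^{1/(4k)}\rceil,\qquad N=2^b,\qquad C=3d+1.$$
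Since $b^d\ge s^a$, the variables can be given distinct addresses. A component for a clause consists of one register for each of its variables, and it earns one when their bits satisfy the clause. After the reduction to two actions, the number of states depends only on $k$.

Let $H=N^{3d+1+\lceil\log_2C\rceil}$. Take equally many components for each clause, so that $M\ge\max\{H^2,H^{1/\alpha}\}$ and $M=2^{O(b)}$.

If the formula is satisfiable, write a satisfying assignment by Lemma EC.2 and then play $\mathsf{arm}$ forever. This gives $v^*=1-O(1/N)$.

Suppose that the formula is not satisfiable. Under a fixed word, registers with the same address have the same distribution, and distinct registers are independent. The expected total reward is thus $M$ times the expected fraction of clauses satisfied by a random assignment, which is at most $(1-c_1)M$.

Sample the registers' randomness in advance. Hoeffding's lemma bounds the expected maximum of the total reward, over all $|\mathcal A|^t$ words of length $t$, by
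$$(1-c_1)M+\sqrt{Mt\ln|\mathcal A|/2}.$$
This bounds the expected reward of every policy after $t$ actions. Hence
$$v^*\le1-c_1+O(\sqrt{H/M})=1-c_1+o(1).$$

An approximation to within $\varepsilon_1=c_1/3$ distinguishes the two cases for large $s$. An algorithm with the stated running time would do so in time $\exp(O(b^k))=\exp(O(s^{1/4}))$. A 3-CNF formula on $\nu$ variables without repeated clauses has size $s=O(\nu^3\log\nu)$. This time is therefore $2^{o(\nu)}$, which contradicts ETH. ∎
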